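# A conditional accuracy limit for mesoscopic equations of non-adapting integrate-and-fire populations, and an equation that nearly reaches it

Claude

*Autonomous unpublished manuscript*

## Abstract

Mesoscopic population equations generate the activity of $N$ spiking neurons from a rate that depends only on the past activity. The equation of Schwalger, Deger and Gerstner is exact for Poisson neurons with a dead time and approximate for integrate-and-fire neurons. Here we ask how far any equation of this kind can be improved. We consider a fully connected population of non-adapting leaky integrate-and-fire neurons with exponential escape noise, with fixed parameters, constant drive and a fixed time window. The error is measured in total variation, uniformly over initial states in which at least half of the neurons are non-refractory. For every $b\ge\log_2N$ we construct a closed equation with error at most $2^{-b}$ that can be evaluated in time $N\exp(O(\sqrt b))$. Conversely, if the drive differs from the reset potential and the randomized exponential time hypothesis holds, no equation attains this error in time $N^{O(1)}\exp(o(\sqrt{b/\log b}))$. Under these assumptions, the best error attainable in polynomial time is $\exp(-(\log N)^{2+o(1)})$. The lower bound holds even for uncoupled neurons.

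## Author Summary

A population recording shows when spikes occurred but not which neurons fired them. To predict the next spike, a population model must in effect average over all ways of distributing the past spikes among the neurons. We study the price of this average for a standard neuron model without adaptation, on a fixed time window. An efficient equation can make the error smaller than any power of the inverse population size. Under a standard assumption of complexity theory, improvement ends soon afterwards, near $N^{-\log N}$. An equation that did substantially better from every initial state could be used to solve hard counting problems.

## Introduction

Classical population equations describe infinitely many neurons [1,2]. For a finite population, Schwalger, Deger and Gerstner [3] asked whether the activity $A_N$ obeys closed equations with the same statistics as the spiking network. They proposed to draw population spikes with intensity $N\bar A(t)$, where

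$$\bar A(t)=\int_{-\infty}^t\lambda(t|\hat t)S(t|\hat t)A_N(\hat t)\,d\hat t+\Lambda(t)\Big(1-\int_{-\infty}^tS(t|\hat t)A_N(\hat t)\,d\hat t\Big).\tag{1}$$

Here $\lambda$ and $S$ are the hazard and the survival probability given a last spike at $\hat t$, and $\Lambda$ is an effective rate. Because $\bar A$ is a deterministic functional of the past activity, Eq. (1) also supplies a likelihood for population data [4].

Equation (1) is exact for Poisson neurons with an absolute refractory period. For integrate-and-fire neurons it was validated by simulation [3], and a simplified version is known to be well posed and stable [5]. Gaussian fluctuation theories [6,7] keep a noise source for every refractory state and are therefore not closed in $A_N$. These studies leave open whether a better ansatz could make Eq. (1) exact.

The unknown assignment of spikes to neurons leads to a permanent, as in other problems with unlabeled observations [8]. General permanents are #P-hard [9]. Liu and Meng [10] recently proved hardness of exact counting for permutations with monotone interval restrictions, the structure that a uniform interspike-interval density would produce. Neither result settles our question. The matrix entries here come from one fixed neuron model, and an equation that reproduces the statistics may fail on unlikely histories. On the algorithmic side, relative error $\varepsilon$ can be reached in randomized time polynomial in $N$ and $1/\varepsilon$ [11]; see [12,13] for deterministic methods. In polynomial time, these guarantees give at best a fixed power of $1/N$.

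Our contribution is two-fold. First, we prove a conditional lower bound for all closed equations, whatever their form. Second, we construct an equation that nearly attains this bound. To our knowledge, it is the first closed equation for these neurons that has polynomial cost and an error below every power of $1/N$.

The Results section states both bounds and explains their origin. Their scope is examined in the Discussion, and the proofs are given in Methods.

## Results

We use the neuron model of [3] with a constant threshold. Time is measured in units of the membrane time constant, and potentials in units of the threshold softness. The potential of neuron $i$ obeys

$$\dot u_i=-u_i+\mu+J(\epsilon_{\rm s}*A_N)(t),\qquad A_N(t)=\frac1N\sum_j\delta(t-t_j).\tag{2}$$

The $t_j>0$ are the spike times of the whole population, and $\epsilon_{\rm s}$ is an exponential synaptic filter with delay $\Delta>0$. The neuron fires with hazard $\lambda_0e^{u_i-u_{\rm th}}$. It is then silent and clamped at $u_{\rm r}$ for a time $t_{\rm ref}>0$. We call the end of this period a *release*. All parameters and the observation time $T>0$ are fixed rational numbers. Constants $c$, $C$ and $O(\cdot)$ depend only on them.

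An *initial state* gives each neuron a release time $s\in[-\infty,t_{\rm ref}]$, with $s\le0$ for at least half of the neurons. A neuron with $s\le0$ starts at $u=\mu+(u_{\rm r}-\mu)e^s$.

### Mesoscopic equations and their error

A *mesoscopic equation* is any deterministic algorithm that returns a rate $\bar A(t)\ge0$. Its inputs are $N$, the initial state, the time $t$, the earlier population spike times and, optionally, an accuracy parameter $b$. Real inputs are read digit by digit, and an initial release time $s$ is supplied as $e^s$.

The *cost* is the largest number of bit operations in one evaluation, over histories with at most $N(1+T/t_{\rm ref})$ spikes. The *error* is the total variation distance on $[0,T]$ between the point process with intensity $N\bar A$ and the pooled spikes of the network, maximized over initial states.

**The exact rate is a ratio of permanents.** Let $h$ solve Eq. (2) without resets, with $h=\mu$ for $t\le0$. After a release at time $s$, the potential is $h(t)+ye^{-t}$, where $y=(u_{\rm r}-h(s))e^s$. Define

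$$\lambda(t,y)=\lambda_0e^{h(t)-u_{\rm th}}\exp(ye^{-t}),\qquad \Sigma(t,y)=\exp\Big(-\int_0^t\lambda(t',y)\,dt'\Big).\tag{3}$$

A history $t_1<\dots<t_m\le t$ determines all release times $s_i$, namely the initial ones and the times $t_j+t_{\rm ref}$. It also determines the parameter $y_i$ of every release before $t$. Put

$$Z=\sum_\pi\prod_{j=1}^mw_{\pi(j)j},\qquad w_{ij}=\mathbf 1\{s_i<t_j\}\,\frac{\lambda(t_j,y_i)\Sigma(t_j,y_i)}{N\,\Sigma(t,y_i)},\tag{4}$$

where $\pi$ runs over injections from spikes to releases. The exact expected activity is

$$\bar A^*(t)=Z^+/Z,\tag{5}$$

where $Z^+$ is the same sum with one more spike at time $t$ (Methods).

If $\mu=u_{\rm r}$ and $J=0$, all $y_i$ vanish and we recover the exactly solvable case of [3]. Any mismatch between $\mu$ and $u_{\rm r}$ changes the situation.

### A limit on the accuracy of every closed equation

**Theorem 1.** *Let $\mu\ne u_{\rm r}$, and let $J$ be arbitrary. There is a constant $C_0$ such that the following holds for all large $n$ and all $n^{14}\le N\le2^n$. Suppose that, at size $N$, a mesoscopic equation has cost $\mathcal T$ and error at most $2^{-C_0n^2\log n}$. Then a randomized algorithm that calls this equation computes the permanent of any $n\times n$ zero-one matrix in time $(N\mathcal T)^{O(1)}$, with probability at least $2/3$.*

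The proof can be pictured as an experiment. All neurons are at rest except for $n$ "old" neurons, which fired long ago, and $n$ "late" neurons, which are released one after another during the recording. We let the network run and then shift some of its spikes very slightly. Shifts on the two sides of a late release can be chosen to cancel, except in terms of the likelihood that involve that late neuron. This lets us write one column of an arbitrary matrix into each release. The permanent then appears as an $n$-th difference of the normalized likelihood.

The shifted recordings are about as probable as the original one, so an accurate equation has to treat them correctly.

The randomized exponential time hypothesis (rETH) states that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT with $n$ variables in time $O(2^{cn})$. By the reduction in [14, Theorem 1.3(iii)], it implies the same statement, with another constant, for permanents of $n\times n$ zero-one matrices.

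**Corollary.** *Let $\mu\ne u_{\rm r}$.*

*(i) Under rETH, no equation attains error $2^{-b}$ for all $N$ and $b\ge\log_2N$ at cost $N^{O(1)}\exp(o(\sqrt{b/\log b}))$.*

*(ii) Under rETH, no equation of cost $N^{O(1)}$ has error $2^{-b(N)}$ with $b(N)/(\log^2N\,\log\log N)\to\infty$.*

*(iii) If an equation of cost $N^{O(1)}$ has error at most $\exp(-N^\gamma)$ for some $\gamma>0$, then every #P function can be computed in randomized polynomial time.*

### An equation that nearly reaches the limit

**Theorem 2.** *For every choice of the model parameters and $T$, there is a mesoscopic equation with error at most $2^{-b}$ and cost $N\exp(O(\sqrt b))$, for all $N\ge2$ and $b\ge\log_2N$. After initialization, it can be run forward in time with $\exp(O(\sqrt b))$ operations per spike or rate evaluation. It uses $\exp(O(\sqrt b))$ variables, in addition to the spike times of the last $\max(t_{\rm ref},\Delta)$ time units.*

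An error $N^{-k}$ thus requires only $N^{o(1)}$ such variables for each fixed $k$. An error $\exp(-k\log^2N)$ is still attainable at polynomial cost. This matches part (ii) of the Corollary up to a factor $\log\log N$ in the exponent.

**The state is a truncated polynomial.** Let $\phi_a(t)$ and $\sigma_a(t)$ be the coefficients of $y^a$ in $\lambda\Sigma$ and $1/\Sigma$, respectively. The main variables are the coefficients of a polynomial $\Phi$ in $q,X_0,\dots,X_Q,Y_0,\dots,Y_Q$. Starting from $\Phi=1$, we process all releases and spikes in temporal order:

$$\begin{aligned}\text{release }i:&\quad\Phi\leftarrow\Big(1+\sum_a(qy_i)^aX_a\Big)\Phi,\\ \text{spike }j:&\quad\Phi\leftarrow\Phi+\frac1N\sum_{a'\le a}\phi_{a-a'}(t_j)\,Y_{a'}\frac{\partial\Phi}{\partial X_a}.\end{aligned}\tag{6}$$

Terms of degree above $Q$ in $q$, or above $K$ in $(X,Y)$, are dropped. Both $K$ and $Q$ are $O(b)$.

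To read out the rate at time $t$, take the part of $\Phi$ of degree $k$ in $Y$ and set $X_a=0$ and $Y_a=\sigma_a(t)$. Treat the results, for $k\le K$, as elementary symmetric functions. Convert them to power sums $p_1,\dots,p_K$ by Newton's identities modulo $q^{Q+1}$, and only then set $q=1$. With $p_0=m$ and a suitable constant $R$,

$$\log Z\approx m\log R-\sum_{k=1}^K\frac1k\sum_{l=0}^k\binom kl(-R)^{-l}p_l.\tag{7}$$

A trial spike at $t$ gives $Z^+$ in the same way, and Eq. (5) gives the rate. If $b$ is of order $N$ or larger, $Z$ is instead read directly from the part of degree $m$.

**Why a square root appears in both bounds.** The monomials of $\Phi$ are indexed by integer partitions of size $O(b)$, of which there are $\exp(O(\sqrt b))$. In the lower bound, each of the $n$ columns takes $O(n\log n)$ bits of precision. Hence $b$ bits can hold a permanent of order $\sqrt{b/\log b}$.

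## Discussion

### Consequences for mesoscopic modeling

Unless #P is easy, the approximate nature of Eq. (1) cannot be removed by any efficient ansatz. The obstruction needs neither coupling nor adaptation. It is already caused by the relaxation of the potential after a reset.

The obstruction concerns closure in $A_N$. A microscopic simulation samples the activity efficiently because it keeps the neuron labels. What is hard is the prediction from unlabeled spikes, which is the quantity needed for likelihood-based inference [4].

### Theoretical aspects

Several of our tools are borrowed. Interpolation along nearly typical instances goes back to Lipton [15] and was used for real inputs by Aaronson and Arkhipov [16]. Hardness of related injective sums, the monomial symmetric polynomials, was shown in [17]. The new step in Theorem 1 is to encode an arbitrary matrix in typical spike times of one fixed neuron model, at a loss of only $O(n^2\log n)$ bits.

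Theorem 2 uses the real zeros of matching polynomials [18] and Godsil's path tree [19]. Approximating a logarithm from a few coefficients follows Barvinok [12] and Patel and Regts [20]. Partial matchings were used to approximate permanents in [13,21], and Eq. (6) is related to the algorithm for permanents of fixed rank [22]. Our additions are a gap in the zeros for spike histories and the truncation in $q$ at the level of power sums.

### Limitations

Theorem 1 uses an explicit non-stationary initial state. It does not exclude an equation that is accurate only in the stationary regime. Theorem 2 does not cover adaptation or random connectivity. Its constants grow rapidly with $T$, and we do not claim that it is competitive with Eq. (1) at physiological population sizes. The factor $\log\log N$ between the two bounds remains open.

## Methods

Symbols introduced within a proof are local to it.

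### The exact likelihood

Refractoriness allows only $O(N)$ spikes in $[0,T]$. Hence $h$ and all $y_i$ are bounded, and the hazard of a non-refractory neuron lies between positive constants $\lambda_{\min}$ and $\lambda_{\max}$.

Map each spike to the preceding release of the same neuron. This is a bijection between admissible labelings of the spikes and injections $\pi$ with $s_{\pi(j)}<t_j$. With $s_i^+=\max(s_i,0)$, an unused release contributes the factor $S_i=\Sigma(t,y_i)/\Sigma(s_i^+,y_i)$ to the density. A release used by spike $j$ contributes $Nw_{ij}S_i$. The density of the unlabeled history on $[0,t]$ is therefore

$$L_t=N^mZ\prod_{i:\,s_i<t}S_i.\tag{8}$$

The conditional intensity $N\bar A^*$ is the ratio of the densities with and without a spike at $t$. This proves Eq. (5).

### Proof of Theorem 1

Restricting the window does not increase total variation, so we may assume $T\le\min(1,t_{\rm ref},\Delta)$. Then $h=\mu$, and each neuron fires at most once. Put $\kappa=\lambda_0e^{\mu-u_{\rm th}}$ and $\beta=u_{\rm r}-\mu\ne0$. Let $H$ be the given matrix.

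**Initial state and likelihood.** We take three groups of neurons:

- $N-2n$ resting neurons with $s=-\infty$;
- $n$ old neurons with $e^s=i/n^4$, for $i=1,\dots,n$;
- $n$ late neurons released at $\tau_1,\dots,\tau_n$, where $\tau_r=\log(1+rT/(n+1))$ for $0\le r\le n+1$.

Let $\mathcal S$ be the set of the $2n$ old and late neurons. Define the entire function

$$G(v)=\exp\Big(v+\kappa\sum_{k\ge1}\frac{v^k}{k\,k!}\Big)=\sum_{k\ge0}G_kv^k,\qquad \frac1{k!}\le G_k\le C.\tag{9}$$

By Eq. (3), the spike density of neuron $i\in\mathcal S$ is $\alpha_i\kappa e^{-\kappa t}\chi_i(t)$, where

$$\chi_i(t)=f_i(t)\,\mathbf 1\{t>s_i\},\qquad f_i(t)=G(\beta e^{s_i-t}).$$

The constant $\alpha_i$ and the probability $S_i$ of surviving until $T$ are explicit and lie in $[c,C]$.

Consider a history $\mathbf t$ with $2n\le m\le N-2n$ spikes. Summing over the set $I\subseteq\mathcal S$ of neurons that fired gives

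$$L_T=\prod_j\kappa e^{-\kappa t_j}\sum_{I\subseteq\mathcal S}c_I\sum_{\iota}\prod_{i\in I}\chi_i(t_{\iota(i)}),\tag{10}$$

where $\iota$ runs over injections from $I$ to the spikes, and

$$c_I=\frac{(N-2n)!\;e^{-\kappa T(N-2n-m+|I|)}}{(N-2n-m+|I|)!}\prod_{i\in I}\alpha_i\prod_{i\in\mathcal S\setminus I}S_i.$$

By Möbius inversion over set partitions, the innermost sum in Eq. (10) equals

$$\sum_{\text{partitions of }I}\ \prod_{\text{blocks }V}(-1)^{|V|-1}(|V|-1)!\,M_V,\qquad M_V=\sum_j\prod_{i\in V}\chi_i(t_j).\tag{11}$$

Thus the normalized likelihood $F(\mathbf t)=L_T/(c_{\mathcal S}\prod_j\kappa e^{-\kappa t_j})$ is a polynomial $\mathcal P(M)$ whose coefficients depend on $\mathbf t$ only through $m$.

We have $c_I/c_{\mathcal S}\le(CN)^{2n}$ and $|M_V|\le NC^{|V|}$. The blocks in each monomial are disjoint, and the absolute coefficients in Eq. (11) sum to $|I|!$. Hence $\mathcal P$ and its Lipschitz constant in the maximum norm are at most $N^{O(n)}$ on the region $|M_V|\le2NC^{|V|}$.

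**Writing a column into a release.** For each late neuron $r$ we construct a functional $\ell_r(g)=\sum_{a\le13n}c_{ra}g^{(a)}(\tau_r)$, with $|c_{ra}|\le n^{O(n)}$, such that

$$\ell_r(1)=\ell_r(f_r)=0,\qquad\ell_r(f_rf_i)=H_{ir}\quad\text{for every old neuron }i.\tag{12}$$

Use the variable $z=e^{\tau_r-t}$. Then $f_r=G(\beta z)$, and old neuron $i$ has $f_i=G(v_iz)$ with $v_i=\beta e^{-\tau_r}i/n^4$. Put $v_0=0$, $d=6n$ and $\psi(z)=1/G(\beta z)$. Write $[a]g$ for the $a$-th Taylor coefficient of $g$ at $z=1$.

We first show that

$$\omega:=\max_{d\le a\le2d+1}|[a]\psi|\ge(Cd)^{-2d}.$$

Equation (9) gives $\kappa e^{\beta z}\psi=(\kappa-\beta z)\psi-z\psi'$. Let $p$ be the Taylor polynomial of $\psi$ at $1$ of degree $d-1$. Comparing coefficients yields $[a](e^{\beta z}p)=O(d\omega)$ for $d<a\le2d$. On the other hand,

$$[a](e^{\beta z}p)=\frac{e^\beta\beta^a}{a!}U(a),\qquad U(a)=\sum_{l<d}\beta^{-l}\,a(a-1)\cdots(a-l+1)\,[l]\psi.$$

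The polynomial $U$ has degree below $d$, and $U(0)=\psi(1)\ne0$. Lagrange interpolation at $d+1,\dots,2d$ gives $|U(0)|\le C^d(2d)!\,\omega$, which proves the claim.

Choose $a_*\in[d,2d+1]$ with $|[a_*]\psi|\ge\omega/2$. For $0\le l\le n$, let $e_l(g)$ be the coefficient of $z^l$ in the Taylor polynomial of $g$ at $1$ of degree $d-1$. Set

$$e_l'(g)=e_l(g)-\frac{e_l(\psi)}{[a_*]\psi}\,[a_*]g.$$

Then $e_l'(\psi)=0$, and $e_l'(z^k)=\delta_{lk}$ for $k<d$. The absolute coefficients of $e_l'$ in terms of the $[a]$ sum to at most $(Cd)^{2d}$, so $|e_l'(z^k)|\le(Cd)^{2d}2^k$ for all $k$. Since $|v_i|\le Cn^{-3}$,

$$e_l'\big(G(v_iz)\big)=G_lv_i^l+O\big((C/n)^{6n}\big),\qquad0\le i,l\le n.$$

The nodes $v_i$ are equally spaced, at distance at least $cn^{-4}$. Lagrange's formula and $G_l\ge1/n!$ bound the entries of the inverse of the matrix $(G_lv_i^l)$ by $(Cn^4)^n$. For large $n$, the perturbed matrix is therefore invertible with a bound of the same form.

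Consequently, some combination $\ell$ of the $e_l'$, with coefficients at most $n^{O(n)}$, satisfies $\ell(\psi)=\ell(1)=0$ and $\ell(G(v_iz))=H_{ir}$ for $i\ge1$. The functional $\ell_r(g)=\ell(\psi g)$ satisfies Eq. (12). It involves derivatives of order at most $2d+1\le13n$. Cauchy's estimate on $|z-1|\le1/2$, applied to $g=(t-\tau_r)^a/a!$, bounds its coefficients by $n^{O(n)}$. They can be computed in time polynomial in $n$ and the number of digits required.

**The permanent is a leading coefficient.** Put $\ell_0=\ell_{n+1}=0$ and $f_V=\prod_{i\in V}f_i$. Let $r(V)$ be the last late neuron in $V$, or $0$ if there is none, and set $\nu_V=\ell_{r(V)}(f_V)$.

By Eq. (12), $\nu_V=0$ unless $V$ contains a late neuron and has at least two elements. Hence $\mathcal P(M+x\nu)$ has degree at most $n$ in $x$. A term of degree $n$ requires $n$ disjoint blocks of this kind, and these must pair each late neuron with an old one. Therefore

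$$\mathcal P(M+x\nu)=(-1)^n\operatorname{per}(H)\,x^n+\text{terms of lower degree}.\tag{13}$$

**Realizing the perturbation by shifting spikes.** We use two classical facts about polynomials on $[-1,1]$ [23]. Markov's inequality states that $\|g'\|_\infty\le D^2\|g\|_\infty$ for degree at most $D$. Interpolation at the $D$ Chebyshev zeros has Lebesgue constant at most $D$.

Let $D=n^3$. For $0\le r\le n$, identify $I_r=[\tau_r,\tau_{r+1}]$ affinely with $[-1,1]$. In this coordinate, place a *cell* of length $D^{-4}$ at each of the $D$ Chebyshev zeros. Call a history *regular* if

- $2n\le m\le N-2n$;
- every cell contains a spike;
- every spike is more than $N^{-5}$ away from all other spikes, cell boundaries, times $\tau_r$ and $T$.

Each cell lasts at least $cn^{-13}$ and $N\ge n^{14}$, so it is empty with probability at most $e^{-cn}$. Resting neurons fire independently with probability $1-e^{-\kappa T}$, and all spike densities are bounded. A history of the network is thus regular with probability $1-o(1)$.

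The first spike in each cell is a *control spike*. We move the control spikes to times $t_j^x$ such that, for each $r$ and each polynomial $g$ of degree at most $D$,

$$\sum_{t_j\in I_r}\big(g(t_j^x)-g(t_j)\big)=x\,(\ell_r-\ell_{r+1})(g).\tag{14}$$

For constant $g$ this holds by Eq. (12). The remaining conditions prescribe the change of $\Psi(\xi)=(\sum_j\mathrm{Ch}_a(\xi_j))_{a=1}^D$. Here the $\xi_j$ are the rescaled control times in $I_r$, and the $\mathrm{Ch}_a$ are the Chebyshev polynomials. By repeated use of Markov's inequality, the prescribed change is at most $|x|n^{O(n)}$.

For $g=\sum_{a=1}^Dg_a\mathrm{Ch}_a$, the two classical facts give

$$\|g'\|_\infty\le D\max_j|g'(\xi_j)|+D^{-1}\|g'\|_\infty.$$

It follows that $|g_a|\le2\|g'\|_\infty\le4D\max_j|g'(\xi_j)|$. Thus the entries of the inverse Jacobian of $\Psi$ are at most $4D$. The second derivatives of $\Psi$ are at most $D^4$.

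Take $x_0=n^{-C_1n}$ with a large integer constant $C_1$. For $0\le x\le nx_0$, Newton's iteration with the Jacobian frozen at $\xi$ is a contraction of the ball of radius $n^{-n}$ around $\xi$. It therefore solves Eq. (14) efficiently, with shifts of at most $n^{-n}$. Call the new history $\mathbf t^x$.

Each $f_V$ is bounded by $C^n$ on the complex disc $|t|\le4$. Its Taylor polynomial of degree $D$ approximates it within $C^n2^{-D}$ on $|t|\le2$. Apply Eq. (14) to this polynomial and sum over $r\ge r(V)$. The right-hand sides telescope, and Cauchy's estimate controls the remainder. We obtain

$$M_V(\mathbf t^x)=M_V(\mathbf t)+x\nu_V+O(2^{-D/2}).$$

Since $N^{O(n)}x_0^{-n}=2^{O(n^2\log n)}$ and $D=n^3$, Eq. (13) now gives

$$\operatorname{per}H=\frac1{n!\,x_0^n}\sum_{l=0}^n(-1)^l\binom nlF(\mathbf t^{lx_0})+o(1).\tag{15}$$

To determine this integer, it suffices to know $\log L_T$ at the $n+1$ histories within $2^{-B}$, for an integer $B$ of order $n^2\log n$.

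**Shifted histories remain typical.** Because $N\le2^n$, the shifts are much smaller than $N^{-5}$. No spike crosses another spike, a cell boundary or a release. The control spikes can thus be recognized in $\mathbf t^x$, and Eq. (14) determines the first $D$ power sums of their old positions in each $I_r$. Hence $\mathbf t\mapsto\mathbf t^x$ is injective on regular histories.

In the coordinates $\Psi$, the map is a translation. Its Jacobian determinant is therefore a product of ratios of Vandermonde determinants, and equals $1+O(n^7N^5n^{-n})=1+o(1)$. Every nonzero term of Eq. (10) also changes by a factor $1+o(1)$, since the spike densities have bounded logarithmic derivatives after release. A change of variables gives, for every measurable $\Xi\ge0$,

$$\mathbb E\big[\mathbf 1\{\mathbf t\text{ regular}\}\,\Xi(\mathbf t^x)\big]\le2\,\mathbb E\,\Xi(\mathbf t).\tag{16}$$

**An accurate equation yields the likelihood.** Suppose the equation has error at most $\varepsilon=2^{-C_2B}$, with $C_2$ large. Write $a=N\bar A^*$ and $\tilde a=N\bar A$, and let $\tilde L_t$ be the history density generated by the equation.

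For each $t$, the $L^1$ distance between $L_t$ and $\tilde L_t$ is at most $2\varepsilon$. For each $m$, the function $L_ta$ of $(t_1,\dots,t_m,t)$ is the density of the first $m+1$ spike times. Its $L^1$ distance from $\tilde L_t\tilde a$ is also at most $2\varepsilon$. Wherever $L_t>0$, we have $a=O(N)$ and

$$L_t\min(1,|a-\tilde a|)\le(1+a)|L_t-\tilde L_t|+|L_ta-\tilde L_t\tilde a|.$$

Integrating, and summing over $m\le N$, shows that

$$\mathbb E\int_0^T\mathbf 1\{|a-\tilde a|>\sqrt\varepsilon\}\,dt\le CN\sqrt\varepsilon.\tag{17}$$

We now estimate $\log L_T=\sum_j\log a(t_j-)-\int_0^Ta\,dt$. Between consecutive spikes and releases, and near a time $t_0$,

$$a(t)=\frac{\sum_\pi\rho_\pi a_\pi(t)\exp(-\int_{t_0}^ta_\pi)}{\sum_\pi\rho_\pi\exp(-\int_{t_0}^ta_\pi)}.$$

Here $\rho_\pi\ge0$ is the weight of labeling $\pi$ at $t_0$, and $a_\pi$ is its total hazard. Each $a_\pi$ is analytic and $O(N)$ for $|t-t_0|\le1$. For $|t-t_0|\le c/N$, all the exponentials lie within $1/2$ of $1$. So $a$ extends analytically to that disc and is $O(N)$ there.

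Except with probability $O(N^{-3})$, the intervals into which spikes and releases cut $[0,T]$ are longer than $N^{-5}$. Divide each into $N^2$ equal pieces. On each piece, evaluate $\tilde a$ at the relative positions $(l+\upsilon)/(3B)$, for $0\le l<3B$, with $\upsilon$ uniform in $[0,1]$. By Eq. (17), all values are within $\sqrt\varepsilon$ of $a$, except with probability $O(BN^8\sqrt\varepsilon)=O(1/N)$.

Polynomial interpolation at these nodes has Lebesgue constant at most $(2e)^{3B}$. It thus recovers $a$ on the closed piece within

$$(2e)^{3B}\,O\big(\sqrt\varepsilon+N(C/N)^{3B}\big)\le2^{-3B}.$$

Since $a(t_j-)\ge\lambda_{\min}$, we obtain $\log L_T$ within $2^{-B}$. The failure probability, over the history and $\upsilon$, is $O(1/N)$.

**The reduction.** Sample $\mathbf t$ by drawing the $N$ independent first-spike times. Form the $n+1$ shifted histories, estimate their likelihoods, and round Eq. (15). Apply Eq. (16) with $\Xi$ equal to the conditional probability that the likelihood estimate fails. The total failure probability is $o(1)+O(n/N)=o(1)$.

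Random digits are drawn as needed, and every real number above can be approximated to $k$ digits in time polynomial in $N$ and $k$. The equation reads at most $\mathcal T$ digits of each argument. The initial values $e^s$ are rational. On the regular event, the spike and query times have densities at most $N^{O(1)}$, by Eq. (16) and the uniform shift $\upsilon$. Approximations to $\mathcal T+O(\log N)$ digits therefore determine all requested digits with probability $1-o(1)$. We stop the algorithm after $(N\mathcal T)^{O(1)}$ steps. ∎

**Proof of the Corollary.** For (i), take $N=n^{14}$ and $b=\lceil C_0n^2\log n\rceil$. Theorem 1 then computes permanents in time $2^{o(n)}$.

For (ii), take $N=2^{\lfloor\gamma n\rfloor}$ with an arbitrarily small rational $\gamma>0$. For large $n$ we have $b(N)\ge C_0n^2\log n$, and the running time is $2^{O(\gamma n)}$.

For (iii), take $N=n^k$ with an integer $k\ge\max(14,3/\gamma)$, and use the #P-completeness of the zero-one permanent [9]. ∎

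### Proof of Theorem 2

**Reduction to good histories.** Generate the two population processes by thinning the same Poisson measure. They agree until a point falls between their intensities, so

$$\text{error}\le N\,\mathbb E\int_0^T|\bar A-\bar A^*|\,dt,\tag{18}$$

with the expectation taken over the network. We clip $\bar A$ to $[0,\lambda_{\max}]$. Let $B$ be $2b$ plus a large constant. It suffices to compute $Z$ and $Z^+$ with relative error $O(2^{-B})$, outside a set of histories and times of measure $O(2^{-B})$.

Each neuron can be generated by thinning its own Poisson process of rate $\lambda_{\max}$. By Chernoff's bound there is $\delta>0$ such that, with probability at least $1-e^{-cN}$, at least $\delta N$ initially non-refractory neurons never fire. In that case

$$\#\{i:s_i<t_j\}-(j-1)\ge\delta N\tag{19}$$

for every spike, including a trial spike at $t$.

For allowed pairs, $w_-\le Nw_{ij}\le w_+$ with positive constants $w_\pm$. Let $w_{ij}(q)$ be obtained by replacing $y_i$ with $qy_i$ in Eq. (4). It is entire in $q$, and $|w_{ij}(q)|\le Cw_{ij}$ for $|q|\le2$.

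**Zeros of the matching polynomial.** Let $Z_k$ be the total weight of the matchings of $k$ spikes to $k$ releases, and write

$$\mathcal Z(\theta)=\sum_{k=0}^mZ_k\theta^{m-k}=\prod_{l=1}^m(\theta+\zeta_l).$$

Then $Z=Z_m=\prod_l\zeta_l$. Consider the tree of self-avoiding paths that start at spike $j$ in the bipartite graph of allowed pairs. Let $W_j$ be its adjacency matrix, in which each edge carries the square root of its weight.

Godsil's identity [19], in weighted form, states that $\mathcal Z^{(j)}(\theta)/\mathcal Z(\theta)$ is the root entry of $(\theta+W_j^2)^{-1}$, where $\mathcal Z^{(j)}$ omits spike $j$. Indeed, expanding over the partner of a vertex and taking Schur complements on the tree give the same continued fraction. Since $\mathcal Z'=\sum_j\mathcal Z^{(j)}$, the measure $\sum_l\delta_{\zeta_l}$ is the sum of the spectral measures of the $W_j^2$ at their roots. In particular,

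$$p_k:=\sum_l\zeta_l^k=\sum_j(W_j^{2k})_{\rm root,root}.\tag{20}$$

Write $W_j=U+U^{\mathsf T}$, where $U$ sums over children. Then $UU^{\mathsf T}$ is diagonal, with entries at most the total weight at a vertex, which is $O(1)$. Hence $\|W_j\|^2\le R$ for a constant $R\ge1$, and all $\zeta_l$ lie in $[0,R]$.

**The zeros stay away from the origin.** We show that Eq. (19) implies $\zeta_l\ge\zeta_*$ for all large $N$, with a constant $\zeta_*>0$.

Choose a constant $\eta\in(0,1]$ with $\eta m\le\delta N/2$. For any $\vartheta>0$, Brouwer's theorem on the box $[\vartheta/2,\vartheta+R]^m$ gives numbers $d_j$ with

$$(1+\eta)d_j=\vartheta+\sum_i\frac{w_{ij}}{E_i},\qquad E_i=1+\sum_j\frac{w_{ij}}{d_j}.\tag{21}$$

Put $x_{ij}=w_{ij}/(d_jE_i)$ and $\rho_{ij}=1-\sum_{j'<j}x_{ij'}$. Equation (21) gives $\sum_ix_{ij}\le1+\eta$, and Eq. (19) then gives $\sum_{i:s_i<t_j}\rho_{ij}\ge\delta N/2$.

Among the releases with $s_i<t_j$, the ratios

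$$\frac{x_{ij}}{\rho_{ij}}=\frac{w_{ij}/d_j}{1+\sum_{j'\ge j}w_{ij'}/d_{j'}}$$

differ by a factor of at most $(w_+/w_-)^2$. Their average with weights $\rho_{ij}$ is at most $4/(\delta N)$, so each is at most $C/N$. Consequently,

$$\frac1{E_i}=\prod_j\Big(1-\frac{x_{ij}}{\rho_{ij}}\Big)\ge(1-C/N)^m\ge c.$$

By Eqs. (19) and (21), $d_j\ge d_*$ for a constant $d_*>0$ that does not depend on $\vartheta$. Now choose $\vartheta=\eta d_*/2$ and $\zeta_*=\vartheta/3$. Then

$$\sum_i\frac{w_{ij}}{E_i}\ge d_j+3\zeta_*.\tag{22}$$

Let $k=\lfloor\zeta_*N/w_+\rfloor$, and cut a path tree below depth $2k+1$. Call its adjacency matrix $W$. Every spike vertex has all but at most $k$ of its allowed releases as children. Restricted to these children, the sum in Eq. (22) is still at least $d_j+2\zeta_*$.

Let $g$ be a real vector supported on the spike vertices. For a release vertex $v$ with parent $u$ and children $u'$, the Cauchy–Schwarz inequality gives

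$$w_{vu}g_u^2=\Big((Wg)_v-\sum_{u'}\sqrt{w_{vu'}}\,g_{u'}\Big)^2\le E_v\Big((Wg)_v^2+\sum_{u'}d_{u'}g_{u'}^2\Big).$$

Divide by $E_v$ and sum over $v$. This yields $\|Wg\|^2\ge2\zeta_*\|g\|^2$.

The cut does not affect closed walks of length at most $2k$ from the root. Equation (20) therefore implies

$$\sum_l(1-\zeta_l/R)^k\le m\,(1-2\zeta_*/R)^k.$$

All terms on the left are nonnegative, and $m^{1/k}\le1+o(1)$. Hence $\zeta_l\ge\zeta_*$ for large $N$.

**The two truncations.** Suppose first that $B\le c_1N$, with $c_1$ a small constant. Then $N$ is large, and Eq. (19) fails with probability at most $2^{-B}$. Expanding $\log\zeta_l$ around $R$ shows that Eq. (7), with exact power sums, has error $O(m(1-\zeta_*/R)^K)$. This is at most $2^{-B}$ for some $K=O(B)$.

Define $Z_k(q)$ with the weights $w_{ij}(q)$, and $p_k(q)$ by Newton's identities. A closed walk on a tree uses each edge an even number of times. So Eq. (20) expresses $p_k$ as a homogeneous polynomial of degree $k$ in the weights, with nonnegative coefficients. It follows that

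$$|p_k(q)|\le m(CR)^k\qquad\text{for }|q|\le2.$$

By Cauchy's estimate, truncation at degree $Q$ changes $p_k(1)$ by at most $m(CR)^k2^{-Q}$. The resulting change in Eq. (7) is at most $m2^{O(K)-Q}$, which is at most $2^{-B}$ for some $Q=O(B)$. The truncated power sums depend only on $Z_1(q),\dots,Z_K(q)$ modulo $q^{Q+1}$.

If $B>c_1N$, take $K=O(B)$ larger than every possible spike count. For $|q|\le2$ we have $|Z_m(q)|\le C^mZ$. Truncating $Z_m(q)$ at some $Q=O(B)$ thus gives $Z$ with relative error $2^{-B}$, on every possible history. The same holds for $Z^+$.

**The recursion and its size.** In Eq. (6), each release is either left unused or opened with an exponent $a$. Each spike is either left unused or matched to one open release, which is selected by the product rule. Setting $X_a=0$ discards the terms in which a release remains open. A matched pair $(i,j)$ receives the total weight

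$$\frac1N\sum_a(qy_i)^a\sum_{a'\le a}\phi_{a-a'}(t_j)\sigma_{a'}(t)=w_{ij}(q).$$

No update lowers the degree in $q$ or in $(X,Y)$. The readout therefore equals $Z_k(q)$ modulo $q^{Q+1}$ for all $k\le K$.

In every monomial, the subscripts of the $X$ and $Y$ factors sum to at most $Q$. A monomial is specified by two integer partitions of size at most $Q$ and by the powers of $q$, $X_0$ and $Y_0$. An integer $a$ has at most $\exp(\pi\sqrt{2a/3})$ partitions, so there are $\exp(O(\sqrt b))$ monomials.

The remaining variables are $m$, $h$, the synaptic current and the integrals

$$\int_0^t\lambda_0e^{h(t')-u_{\rm th}}e^{-at'}\,dt',\qquad a\le Q.$$

By Eq. (3), they determine $\phi_a$ and $\sigma_a$ for $a\le Q$.

**Finite precision.** Between synaptic arrivals, $h$ is an explicit entire function that is uniformly bounded on discs of fixed radius. Taylor series therefore advance the remaining variables to $k$ digits in time polynomial in $k$ and $B$.

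Each update in Eq. (6) is the identity plus a linear map of norm $2^{O(B)}$ that raises $\deg_X+2\deg_Y$ by one. At most $2K$ such maps can act before a term is dropped. Any product of $O(N)$ updates thus has norm at most $(N2^{O(B)})^{2K}=2^{O(B^2)}$. The readout loses at most $B^{O(1)}$ further digits. In the case $B>c_1N$, this uses $Z\ge(w_-/N)^m$; the same bound with $m+1$ holds for $Z^+$ unless all neurons are refractory, in which case we return zero. So $B^{O(1)}$ working digits suffice.

The order of a spike and a release can be decided from $O(B)$ digits unless they lie within $2^{-B}N^{-2}$ of each other. There are $O(N)$ releases, each known in advance, and the spike intensity is $O(N)$. This event therefore has probability $O(2^{-B})$. The times $t$ that lie this close to a release have measure $O(2^{-B})$.

On any input where the computation fails or exceeds its time bound, we return zero. One evaluation from the initial state processes $O(N)$ events, at cost $\exp(O(\sqrt b))$ each. Equation (18) completes the proof. ∎
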